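# How Smooth Must an MDP Be for a Deterministic Policy to Identify Its Own Critic?

Claude

*Autonomous unpublished manuscript*

## Abstract

One-step methods for offline Reinforcement Learning (RL) begin by estimating the Q-function of the policy that produced the logs. In Lipschitz contextual bandits this is known to be possible with a deterministic policy, provided that it oscillates fast enough to pass near every state-action pair. In an MDP, the same oscillation also enters the function being estimated. We determine which effect wins. Consider deterministic dynamics and rewards of Hölder smoothness $\beta$, horizon $T$, state dimension $n$ and action dimension $m$, and put $\rho=\max(1,m/n)$. Deterministic exploration can identify its own critic if and only if $\beta>1+(T-1)\rho$, and the critic's action gradient if and only if $\beta>2T\rho$. We find both minimax rates up to constant factors. In particular, the bandit result fails after a single transition, although the optimal Q-function remains identifiable. With an infinite horizon, or with random transition maps and $T\ge2$, no finite smoothness suffices.

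## 1 Introduction

Controllers in deployed systems are often deterministic, so their logs contain one action per state. A cautious way to use such logs is to fit the critic of the logging policy and then improve on it once (Brandfonbrener et al., 2021). This avoids evaluating unfamiliar policies, but it still needs the critic at actions that were never taken.

The paper *Critic Identifiability in Offline Reinforcement Learning with a Deterministic Exploration Policy*, which we cite as CI, formalizes this requirement for MDPs and verifies it for contextual bandits. If the graph of the policy passes within $\eta$ of every state-action pair, an $L$-Lipschitz critic is recovered to accuracy $2\eta L$. A sine wave of short period makes $\eta$ as small as desired.

Once there is a transition, this argument becomes circular. The critic now depends on the exploration policy, and a policy that covers well reacts sharply to small changes of state. Better coverage gives a more accurate prediction of the next state, but it also makes the return more sensitive to that prediction. We ask whether any deterministic policy, however designed, gains more than it loses.

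**Contributions** We answer this question in three steps. First, we prove that coverage forces every deterministic policy to amplify model errors at a definite rate per time step. Second, we construct policies that amplify no more than this. These two results give sharp smoothness thresholds and minimax rates for the critic and its action gradient, for every horizon and all dimensions. When $m\le n$, the thresholds are one derivative per step for values and two per step for gradients. Third, we show that randomness in the transitions can defeat any finite amount of smoothness.

## 2 Background

**Smooth MDPs** Let $\mathcal S=[0,1]^n$, $\mathcal A=[0,1]^m$, $\mathcal Z=\mathcal S\times\mathcal A$, $d=n+m$ and $\rho=\max(1,m/n)$. We write $|\cdot|$ for the maximum norm, $B(x,u)$ for its closed balls, and $a_i$ for the coordinates of an action.

For $\beta>0$, put $k=\lceil\beta\rceil-1$. The seminorm $|g|_\beta$ is the largest of the sup norms of the partial derivatives of $g$ of orders $1,\dots,k$ and the $(\beta-k)$-Hölder constants of those of order $k$. For $L>0$, the class $\mathcal P(\beta,L)$ consists of the MDPs $M=(f,r)$ with transition map $f:\mathcal Z\to\mathcal S$ and reward $r:\mathcal Z\to[0,1]$ such that $|f|_\beta,|r|_\beta\le L$. The Lipschitz case is $\beta=1$.

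**Policies and Critics** A deterministic policy is a Borel map $\pi:\mathcal S\to\mathcal A$. Its *data manifold* $\mathcal M_\pi$ is its graph. Fix $T\ge1$ and $\gamma\in(0,1]$. Starting from $z_0=z$, let $z_{t+1}=(f(z_t),\pi(f(z_t)))$, and define
$$Q^\pi_M(z)=\sum_{t=0}^T\gamma^t r(z_t)=r(z)+\gamma V(f(z)).$$
Here $V(s)$ is the discounted sum of the first $T$ rewards that $\pi$ collects from $s$.

**Dataset** The learner knows $\pi$ and the class. It observes $(z_t,r(z_t),f(z_t))_{t\le T}$ in $N$ independent episodes run with $\pi$ from uniformly distributed initial states.

**Constants** We fix a region $\mathcal R\subseteq\mathcal Z$ with nonempty interior. The positive constants $c,C$ and the sufficiently small constant $\eta_0$ may depend on $n,m,\beta,L,T,\gamma$ and the side of a cube contained in $\mathcal R$. They never depend on $\pi$ or $N$.

## 3 Related Work

The closest work is CI, from which we take the notion of identifiability, the coverage condition and the use of sine-wave policies. Its guarantees concern $T=0$. We know of no earlier characterization for $T\ge1$.

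**Regularity of Value Functions** Rachelson & Lagoudakis (2010) bound the Lipschitz constant of $Q^\pi$ using that of $\pi$, and Asadi et al. (2018) study the compounding of model errors. Maran et al. (2023) prove sharp Hölder bounds when the Lipschitz bound fails. Dong et al. (2020) show that Q-functions can be much more complex than the dynamics. These works explain how roughness can arise. We prove that deterministic exploration forces it, and compute its cost.

**Lower Bounds in Continuous Control** Simchowitz et al. (2025) show that imitation error can grow exponentially with the horizon in smooth deterministic systems. Their expert is part of the hard instance. Our learner chooses the logging policy and knows it exactly, and the horizon enters the exponent of the rate.

**Nonparametric Offline RL** Chen & Qi (2022) obtain minimax rates for a Q-function and its derivatives, assuming that the Q-function is smooth and the data density is bounded below. Kallus & Uehara (2020) evaluate deterministic target policies from stochastic logs. Haußmann et al. (2026) obtain minimax exponents for policy learning under a density floor. These coverage assumptions exclude deterministic logging.

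**Techniques** Lemma 4 is a standard sampling inequality (Narcowich et al., 2005), of the kind underlying noiseless regression rates (Bauer et al., 2017). We also adapt the classical volume bound for space-filling maps, the counting argument for good lattice points, the argument behind the Landau–Kolmogorov inequality, and moment matching (Lepski et al., 1999).

## 4 Critic Identifiability with Transitions

**Definition 1** (after CI). A class is *identifiable* on $\mathcal R$ if there is an algorithm with the following property. For all $\epsilon,\delta>0$, there are a deterministic policy $\pi$ and an integer $N_0$ such that, for every $M$ in the class and every $N\ge N_0$, the output satisfies $\sup_{\mathcal R}|\hat Q-Q^\pi_M|\le\epsilon$ with probability at least $1-\delta$.

We make explicit that $\pi$ does not depend on the unknown $M$, since its actions could otherwise encode $M$.

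For $\beta>1$, call $\pi$ *admissible* if $\nabla_aQ^\pi_M$ exists on $\mathcal R$ for every $M\in\mathcal P(\beta,L)$. Every $C^1$ policy is admissible. *Gradient identifiability* is Definition 1 with admissible policies and the target $\nabla_aQ^\pi_M$.

Let $\mathcal E_N^Q$ be the infimum of those $\epsilon$ for which some deterministic policy and some estimator achieve error at most $\epsilon$ on $\mathcal R$, with probability at least $4/5$, in every $M\in\mathcal P(\beta,L)$. Define $\mathcal E_N^\nabla$ in the same way for gradients. The policy may depend on $N$.

We will find that **the smoothness needed to evaluate the logging policy grows linearly with the horizon, whichever policy and algorithm are used**. The thresholds and exponents are
$$\beta_Q=1+(T-1)\rho,\qquad \beta_\nabla=2T\rho,$$
$$\kappa_Q=\begin{cases}0,&\beta\le\beta_Q,\\ (\beta-\beta_Q)/\rho,&\beta_Q\le\beta\le1+T\rho,\\ \beta-T\rho,&\beta\ge1+T\rho,\end{cases}\qquad \kappa_\nabla=\max(0,\beta-\beta_\nabla).$$

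## 5 Coverage Makes the Critic Rough

We begin with the policy alone. For $0<h\le\eta\le1$, define
$$w_\eta(h)=\min\{\eta^{-\rho}h,\ (h/\eta)^{1/\rho}\}.$$
The first term attains the minimum when $h\le\eta^{1+\rho}$. Moreover,
$$w_\eta\big(\eta^{\max(\beta,\beta_Q)-(T-1)\rho}\big)=\eta^{\kappa_Q}.\tag{1}$$

**Lemma 1.** *Let $B(p,2\theta)\subseteq\mathcal S$ and let $A_0\subseteq\mathcal A$ be a cube. Suppose that at least half the volume of $B(p,\theta)\times A_0$ lies within distance $\eta$ of $\mathcal M_\pi$, where $\eta$ is small enough in terms of $\theta,n,m,\operatorname{vol}A_0$. Then for every $0<h\le\eta$ there are $x,y\in B(p,2\theta)$ with*
$$|x-y|\le h,\qquad|\pi(x)-\pi(y)|\ge c_0w_\eta(h).$$
*The constant $c_0>0$ depends only on $n,m,\operatorname{vol}A_0$.*

Proofs for this section are in Appendix A. The next step is to join $T$ such pairs of states by smooth dynamics.

Fix state cubes $S_1,S_2$ of radius $b$, at distance at least $b$ from each other, and an action cube $A_0$, with $(S_1\cup S_2)\times A_0$ in the interior of $\mathcal R$. For a small constant $v>0$ chosen in Appendix A.2, measure the size of the uncovered holes by
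$$\eta_i=\inf\big\{\eta>0:\operatorname{vol}\{z\in S_i\times A_0:\operatorname{dist}(z,\mathcal M_\pi)>\eta\}\le v\big\}.$$
Label the cubes so that $\eta_1\le\eta_2$, and let $o$ be the center of $S_1$.

**Lemma 2.** *Let $\eta_1<\eta\le\eta_0$ and $0<h\le\eta^{\beta_Q}$. There are $(f,r)\in\mathcal P(\beta,L/2)$ and $x,y\in S_1$ such that $|f-o|\le b/4$, $(f,r)=(x,0)$ outside $S_1\times\mathcal A$, and*
$$|x-y|\le h,\qquad |V(x)-V(y)|\ge c\,w_\eta\big(\eta^{-(T-1)\rho}h\big).$$
*The difference $V(x)-V(y)$ is unchanged if the horizon is extended beyond $T$.*

Lemma 2 explains why the bandit argument does not extend. A policy with $\eta$-coverage has, in some MDP of the class, a critic with Lipschitz constant at least $c\eta^{-T\rho}$ (equations 3 and 4 below). Multiplying this constant by $2\eta$ gives a bound that does not tend to zero.

Other algorithms meet the same obstacle. We can hide a small change of dynamics in the holes over $S_2$ and let the policy amplify it over $S_1$.

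**Proposition 1.** *Suppose $\eta_2>0$. There are two MDPs in $\mathcal P(\beta,L)$ that agree on $\mathcal M_\pi$ and whose critics differ by at least $c\eta_2^{\kappa_Q}$ on a subset of $\mathcal R$ of volume at least $v$. If $\beta>1$ and $\pi$ is admissible, there are also two that agree on $\mathcal M_\pi$ and whose action gradients differ by at least $c\eta_2^{\kappa_\nabla}$ at a point of $\mathcal R$.*

The condition $\eta_2>0$ holds whenever the closure of $\mathcal M_\pi$ has volume zero, as it does for every continuous policy. For these policies and $\beta\le\beta_Q$, even infinite data leave a fixed error on a set of fixed volume.

## 6 Ensuring Identifiability with Smooth Dynamics

We now construct policies that are no rougher than Lemma 1 requires.

**Definition 2.** A policy is *$\eta$-spread* if the initial state-action pair falls in $B(z,C\eta)$ with probability at least $c\eta^d$, for every $z\in\mathcal Z$.

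**Lemma 3.** *Let $0<\eta\le\eta_0$.*

*(a) There is a smooth $\eta$-spread policy with $\|D^j\pi\|_\infty\le C\eta^{-j\rho}$ for $j=1,2$.*

*(b) For each $\epsilon\in[\eta,1]$, there is a $C\eta^{-\rho}$-Lipschitz, $\eta$-spread policy such that $|\pi(s)-\pi(s')|\le C\epsilon$ whenever $|s-s'|\le\eta\epsilon^\rho$.*

The first policy is a vector of sine waves. The second uses two scales, and serves the middle regime of $\kappa_Q$ when $m>n$. Proofs of the positive results are in Appendix B.

**Lemma 4.** *Suppose every point of $\mathcal Z$ is within $\eta$ of a point of $X\subseteq\mathcal Z$, with $\eta$ sufficiently small. If $|g|_\beta\le2L$ and $|g|\le\eta^\beta$ on $X$, then $\|g\|_\infty\le C\eta^\beta$. If $\beta>1$, then also $\|Dg\|_\infty\le C\eta^{\beta-1}$.*

Our estimator imposes smoothness on the model.

**Algorithm 1.** From a fixed sequence that is uniformly dense in $\mathcal P(\beta,L)$, choose the first $\hat M$ that fits all observed rewards and transitions to within $N^{-\beta}$. Return $\hat Q=Q^\pi_{\hat M}$.

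**Proposition 2.** *For small $\eta$ and all $N\ge1/\eta$, each of the following holds with probability at least $1-C\eta^{-d}e^{-cN\eta^d}$. If $\beta>\beta_Q$, a policy from Lemma 3 gives $\|\hat Q-Q^\pi_M\|_\infty\le C\eta^{\kappa_Q}$. If $\beta>\beta_\nabla$, the policy from Lemma 3(a) gives $\|\nabla_a\hat Q-\nabla_aQ^\pi_M\|_\infty\le C\eta^{\kappa_\nabla}$.*

The exponents in the two propositions match, which leads to our main result.

**Theorem 1.** *For all $n,m,T\ge1$, all $\beta,L>0$ and every region $\mathcal R$ with nonempty interior, as $N\to\infty$,*
$$\mathcal E_N^Q\asymp\Big(\frac{\log N}{N}\Big)^{\kappa_Q/d},\qquad\text{and, if }\beta>1,\qquad\mathcal E_N^\nabla\asymp\Big(\frac{\log N}{N}\Big)^{\kappa_\nabla/d}.$$

For $m\le n$, the exponents are $(\beta-T)_+/d$ and $(\beta-2T)_+/d$, while the model itself is learned with exponent $\beta/d$. The constants depend on $\mathcal R$ only through the side of a cube that it contains. The lower bounds therefore also hold on a neighborhood of fixed width around $\mathcal M_\pi$.

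**Corollary 1.**

*(a) The class $\mathcal P(\beta,L)$ is identifiable if and only if $\beta>1+(T-1)\rho$. The positive statement does not require the learner to know $\pi$.*

*(b) For $\beta>1$, it is gradient identifiable if and only if $\beta>2T\rho$.*

*(c) With an infinite horizon and $0<\gamma<1$, it is not identifiable for any finite $\beta$.*

*(d) For every finite $T$ and every $\beta>0$, Definition 1 holds if the target is replaced by the optimal Q-function, or by the Q-function of any fixed continuous policy.*

Parts (a) and (d) reverse the usual ordering of difficulty. In Lipschitz MDPs, deterministic logs can determine the optimal critic to any desired accuracy, but they cannot do this for the logging policy's own critic.

## 7 The Effect of Random Transitions

Noise can help. If the reward is Lipschitz and the transition kernel is Lipschitz in total variation, then $Q^\pi$ has a Lipschitz constant independent of $\pi$, and the circularity disappears. Other kinds of noise make matters worse.

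Let $\mathcal P_{\rm rand}(\beta,L)$ allow transitions $s_{t+1}=f_{\xi_t}(z_t)$, where the $\xi_t$ are i.i.d. and unobserved, and every realization satisfies $|f_\xi|_\beta\le L$. Rewards are as before, and $Q^\pi$ is the expected return.

**Theorem 2.** *If $T\ge2$, then $\mathcal P_{\rm rand}(\beta,L)$ is not identifiable for any finite $\beta$ and any $L>0$. Moreover, if the closure of $\mathcal M_\pi$ has volume zero, two members have the same rewards and transition laws on $\mathcal M_\pi$, while their critics differ by at least $c$ at a point of $\mathcal R$.*

The proof, in Appendix C, adds a small random affine term to the dynamics. This term blurs a discrepancy in the next state everywhere except inside one hole.

## 8 Conclusion

A deterministic policy explores through its sensitivity to the state, and its own critic inherits that sensitivity once per time step. We have determined how much smoothness compensates for this, and the resulting rates.

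Our results are worst-case statements about stationary policies and regions with interior. They do not address errors measured only on the data manifold, and Algorithm 1 is not designed for computational efficiency. Theorem 2 leaves the case $T=1$, $\beta>1$ open.

**Broader Impact Statement**

This work is theoretical. It cautions against treating dense coverage of a deterministic log as a certificate for the critic. It does not predict failure on any particular benchmark.

## References

- Asadi, Misra, Littman (2018). Lipschitz continuity in model-based reinforcement learning. *ICML*.
- Bauer, Devroye, Kohler, Krzyżak, Walk (2017). Nonparametric estimation of a function from noiseless observations at random points. *J. Multivariate Anal.*
- Brandfonbrener, Whitney, Ranganath, Bruna (2021). Offline RL without off-policy evaluation. *NeurIPS*.
- Chen, Qi (2022). On well-posedness and minimax optimal rates of nonparametric Q-function estimation in off-policy evaluation. arXiv:2201.06169.
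- CI. Critic identifiability in offline reinforcement learning with a deterministic exploration policy. Manuscript.
- Dong, Luo, Yu, Finn, Ma (2020). On the expressivity of neural networks for deep reinforcement learning. *ICML*.
- Haußmann, Çelikok, Kandemir (2026). Fitted Q-iteration with continuous actions and adaptive data: smoothed coverage and minimax rates. arXiv:2605.05791.
- Kallus, Uehara (2020). Doubly robust off-policy value and gradient estimation for deterministic policies. arXiv:2006.03900.
- Lepski, Nemirovski, Spokoiny (1999). On estimation of the $L_r$ norm of a regression function. *Probab. Theory Related Fields*.
- Maran, Metelli, Restelli (2023). Tight performance guarantees of imitator policies with continuous actions. *AAAI*.
- Narcowich, Ward, Wendland (2005). Sobolev bounds on functions with scattered zeros, with applications to radial basis function surface fitting. *Math. Comp.*
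- Rachelson, Lagoudakis (2010). On the locality of action domination in sequential decision making. *ISAIM*.
- Simchowitz, Pfrommer, Jadbabaie (2025). The pitfalls of imitation learning when actions are continuous. arXiv:2503.09722.

## A Proofs of the Lower Bounds

### A.1 Proof of Lemma 1

Let $\omega(h)$ be the supremum of $|\pi(x)-\pi(y)|$ over $x,y\in B(p,2\theta)$ with $|x-y|\le h$. Subdividing segments gives
$$\omega(h)\ge\frac{h}{2h'}\,\omega(h')\qquad(h\le h').\tag{2}$$

Partition $B(p,\theta)$ into equal cubes of side between $\eta$ and $2\eta$. For one of them, $U$, at least half of $U\times A_0$ lies within $\eta$ of $\mathcal M_\pi$. Let $U'\subseteq B(p,2\theta)$ be the $2\eta$-neighborhood of $U$. The $2\eta$-neighborhood of $\pi(U')$ then has volume at least $\operatorname{vol}(A_0)/2$.

Cover $U'$ by at most $(7\eta/h)^n$ subcubes of side at most $h$. The image of each lies in a cube of side $\omega(h)$. Hence
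$$(7\eta/h)^n(\omega(h)+4\eta)^m\ge\operatorname{vol}(A_0)/2,\qquad\text{so}\qquad\omega(h)\ge c_1(h/\eta)^{n/m}-4\eta.$$

If $m\le n$, this gives $\omega(\eta)\ge c_1/2$, and (2) gives $\omega(h)\ge c_1h/(4\eta)$.

If $m>n$, put $h_*=(8/c_1)^\rho\eta^{1+\rho}$, which is at most $\eta$ for small $\eta$. For $h_*\le h\le\eta$ we get $\omega(h)\ge(c_1/2)(h/\eta)^{1/\rho}$. In particular $\omega(h_*)\ge4\eta$, so (2) gives $\omega(h)\ge c\eta^{-\rho}h$ for $h\le h_*$.

In each case, take a pair attaining half the supremum. ∎

### A.2 Proof of Lemma 2

We will choose a small $\lambda\le1/4$, then a small $\theta\le\lambda^Tb/20$, and then $\eta_0$. Put
$$v=\tfrac12(2\theta)^n\operatorname{vol}A_0,\qquad g(s)=o+\lambda(s-o),\qquad p_t=o+\lambda^tb\mathbf 1\quad(1\le t\le T).$$

Let $\chi$ be a smooth $[0,1]$-valued cutoff equal to one on $B(o,b/2)$ and zero outside $S_1$. Let $\chi_t$ be such a cutoff equal to one on $B(p_t,\lambda^Tb/10)$ and zero outside $B(p_t,\lambda^Tb/5)$. The supports of the $\chi_t$ are disjoint, lie in $B(o,b/2)$, and miss $B(o,\lambda^Tb/2)$.

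Set $h_t=(\theta\eta^{-\rho})^{t-1}h$, so that $h_t\le\eta^{1+(T-t)\rho}$. Since $\eta>\eta_1$, Lemma 1 applies at each $p_t$. It gives $x_t,y_t\in B(p_t,2\theta)$ with
$$|x_t-y_t|\le h_t,\qquad|\pi(x_t)-\pi(y_t)|\ge c_0w_\eta(h_t).$$
Let $i_t$ be a coordinate attaining the last norm. For $t<T$ we have $w_\eta(h_t)=\eta^{-\rho}h_t$.

For $t<T$, let $\ell_t:\mathcal A\to\mathbb R^n$ be the affine function of $a_{i_t}$ satisfying
$$\ell_t(\pi(x_t))=x_{t+1}-g(x_t),\qquad\ell_t(\pi(y_t))=y_{t+1}-g(y_t).$$
Both values have norm at most $4\theta$. Its slope is at most
$$\frac{h_{t+1}+h_t}{c_0\eta^{-\rho}h_t}=\frac{\theta+\eta^\rho}{c_0}\le\frac{2\theta}{c_0}.$$
Define
$$f(s,a)=(1-\chi(s))x_1+\chi(s)g(s)+\sum_{t<T}\chi_t(s)\ell_t(a),\qquad r(s,a)=\theta\chi_T(s)a_{i_T}.$$

In $C^{k+1}$ norm, the first two terms of $f$ together differ from $o$ by $O(\lambda)$. The sum and the reward are $O_\lambda(\theta)$. We can therefore choose $\lambda$ and then $\theta$, independently of $\pi,\eta,h$, so that $|f-o|\le b/4$ and $(f,r)\in\mathcal P(\beta,L/2)$.

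Take $x=x_1$ and $y=y_1$. Their trajectories follow $x_1,\dots,x_T$ and $y_1,\dots,y_T$. They then enter $B(o,\lambda^Tb/2)$, which is invariant and carries no reward. For every horizon of at least $T$, therefore,
$$|V(x)-V(y)|=\gamma^{T-1}\theta\,|\pi(x_T)-\pi(y_T)|\ge c\,w_\eta(h_T).$$
Finally, $w_\eta(\theta^{T-1}u)\ge\theta^{T-1}w_\eta(u)$. ∎

### A.3 Hiding a Perturbation

In Lemma 2, $S_1$ is invariant. Changing $f$ outside $S_1\times\mathcal A$ therefore leaves $V$ unchanged on $S_1$.

Call a smooth $\psi:\mathcal Z\to[0,1]$ an *$\eta$-cutoff* if it vanishes on $S_1\times\mathcal A$ and $|\psi|_\beta\le C_0\eta^{-\beta}$. The functions used below satisfy $\|D^j\psi\|_\infty\le C\eta^{-j}$ for $j\le k+1$, which implies this bound for a fixed $C_0$.

**Lemma 5.** *Let $\eta_1<\eta\le\eta_0$.*

*(a) There is a family $M_\psi=(\bar f+\psi\Delta,r)\in\mathcal P(\beta,L)$, indexed by $\eta$-cutoffs, whose transitions all land in $S_1$. There are numbers $q_0,q_1$ with $|q_0-q_1|\ge c\eta^{\kappa_Q}$ such that $Q^\pi_{M_\psi}(z)=q_j$ whenever $z\in S_2\times A_0$ and $\psi=j\in\{0,1\}$ near $z$.*

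*(b) Suppose $\beta>1$ and $\pi$ is admissible. For any hyperplane $\{a_1=\bar a\}$ meeting $A_0$, the same holds with $\partial_{a_1}Q$ in place of $Q$, with $\kappa_\nabla$ in place of $\kappa_Q$, and with $z$ on that hyperplane.*

*Proof.* Put $c_2=\min\{1,b/4,L/(4C_0)\}$. If $|\Delta|\le c_2\eta^\beta$, then $|\psi\Delta|\le b/4$ and $|\psi\Delta|_\beta\le L/4$.

For (a), apply Lemma 2 with $h=c_2\eta^{\max(\beta,\beta_Q)}$. Take $\bar f=f$, $\Delta=y-x$, $q_0=\gamma V(x)$ and $q_1=\gamma V(y)$, and use (1).

For (b), apply Lemma 2 with $h=\eta^{1+T\rho}$. Put $e=(y-x)/|y-x|$ and $G(u)=V(x+ue)$. Then $0\le G\le T$ and
$$|G(|y-x|)-G(0)|\ge\Lambda|y-x|,\qquad\Lambda=c\eta^{-T\rho},\tag{3}$$
where we take $c\le1$. Fix a smooth cutoff $\zeta$ equal to zero on $S_1$ and one near $S_2$. For a small constant $\mu$ and $u\in[0,\mu]$, let
$$f_u(s,a)=f(s,a)+\zeta(s)\big(u+\mu(a_1-\bar a)\big)e.$$
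We choose $\mu$ so that $|f_u|_\beta\le3L/4$ and $|f_u-o|\le b/2$. For $s\in S_2$,
$$Q^\pi_{(f_u,r)}(s,a)=\gamma G\big(u+\mu(a_1-\bar a)\big).\tag{4}$$
Admissibility thus makes $G$ differentiable on $[0,\mu]$.

By (3) and the mean value theorem, $|G'(u_1)|\ge\Lambda$ for some $u_1\in[0,|y-x|]$. Since $0\le G\le T$, there is $u_2\in[u_1,u_1+2T/\Lambda]$ with $|G'(u_2)|\le\Lambda/2$. Both points lie in $[0,\mu]$ when $\eta_0$ is small.

Let $\delta=c_2\eta^{\max(\beta,\beta_\nabla)}$, so that $\Lambda\delta\le1$. Divide $[u_1,u_2]$ into at most $3T/(\Lambda\delta)$ intervals of length at most $\delta$. On one of them, $[u,u']$,
$$|G'(u')-G'(u)|\ge\frac{\Lambda^2\delta}{6T}\ge c\eta^{\kappa_\nabla}.$$
Take $\bar f=f_u$, $\Delta=(u'-u)e$, $q_0=\gamma\mu G'(u)$ and $q_1=\gamma\mu G'(u')$. ∎

### A.4 Proof of Proposition 1

Put $\eta=\min(2\eta_2,\eta_0)$ and
$$E=\{z\in S_2\times A_0:\operatorname{dist}(z,\mathcal M_\pi)>\eta/4\}.$$
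Since $\eta/4<\eta_2$, we have $\operatorname{vol}E>v$. Mollify the indicator of the $\eta/8$-neighborhood of $E$ at radius $\eta/16$. The result is an $\eta$-cutoff $\psi$ that equals one near $E$ and vanishes on $\mathcal M_\pi$.

If $2\eta_2\le\eta_0$, use $M_0$ and $M_\psi$ from Lemma 5. For gradients, choose the hyperplane through a point of $E$.

If $2\eta_2>\eta_0$, take $f\equiv o$ and compare the rewards $0$ and $c\psi(z)(1+a_1)$. Both MDPs are in the class for small $c$, because $\eta=\eta_0$. All later rewards vanish, so the critics and their $a_1$-derivatives differ by at least $c$ on $E$. This suffices because $\eta_2\le1$. ∎

### A.5 Lower Bounds in Theorem 1

Let $\eta=c_3(\log N/N)^{1/d}$ with $c_3$ small and $N$ large. Fix any policy, admissible in the gradient case. Write $\kappa$ for the relevant exponent.

If $\eta_2\ge\eta$, Proposition 1 gives two MDPs with identical data distributions and targets $c\eta^\kappa$ apart. In one of them, any estimator errs by at least half this amount with probability at least $1/2$.

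Otherwise $\eta_1<\eta$, and Lemma 5 applies. Place a grid of $J^d$ disjoint open cubes of side $\eta$ in $S_2\times A_0$, with $J\ge c/\eta$. Among its $J$ slabs perpendicular to the $a_1$-axis, one has probability at most $1/J$ under the law of the initial pair. At least half the cubes in that slab have probability at most $2J^{-d}$, which is at most $\log N/(8N)$ for small $c_3$. Keep these cubes. Their centers share a hyperplane $\{a_1=\bar a\}$, and there are at least $c(N/\log N)^{1/2}$ of them because $d\ge2$.

Each kept cube is missed by all $N$ initial pairs with probability at least $N^{-1/4}$, so the expected number missed tends to infinity. The events of being missed are pairwise negatively correlated, since $1-p-q\le(1-p)(1-q)$. The variance of the number missed is thus at most its mean. By Chebyshev's inequality, some cube is missed with probability at least $1/2$.

In each kept cube, put a rescaled bump $\psi_j$ equal to one near the center. Draw independent fair bits $\sigma_j$ and use $M_\psi$ with $\psi=\sum_j\sigma_j\psi_j$. All later states lie in $S_1$, so the dataset depends only on the initial pairs and the bits of the cubes they visit. Given the data, the bit of the first missed cube is still fair, and the target at its center is equally likely to be $q_0$ or $q_1$.

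Any estimator therefore has error at least $|q_0-q_1|/2$ with probability at least $1/4$, averaged over the bits. The same holds for some fixed choice of bits. ∎

## B Proofs of the Upper Bounds

### B.1 Proof of Lemma 3

**A building block.** For $0<\epsilon\le1$, we construct a smooth $\varphi_\epsilon:\mathbb R^n\to\mathcal A$ such that, for $j=1,2$, every cube $U$ of side one and every $a\in\mathcal A$,
$$\|D^j\varphi_\epsilon\|_\infty\le C\epsilon^{j(1-\rho)},\qquad\operatorname{vol}\{u\in U:|\varphi_\epsilon(u)-a|\le\epsilon\}\ge c\epsilon^m.\tag{5}$$

For each integer $q\ge2$, there is $W\in\mathbb Z^{m\times n}$, with entries bounded by $Cq^\rho$, such that
$$|W^\top\nu|\ge q\qquad\text{for all }\nu\in\mathbb Z^m\text{ with }0<|\nu|<q.$$
For $m\le n$, take $W=q[I_m\ 0]$. For $m>n$, draw the entries independently and uniformly from $\{1,\dots,K\}$. The coordinates of $W^\top\nu$ are independent, and each lies in $(-q,q)$ with probability at most $3q/(K|\nu|)$. The probability of any failure is at most
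$$C(q/K)^n\sum_{j<q}j^{m-1-n}\le Cq^m/K^n,$$
which is below one when $K$ is a large multiple of $q^\rho$.

Let $P$ be the law of $(s,Ws)$ on the torus $\mathbb R^d/\mathbb Z^d$, with $s$ uniform. Its Fourier coefficient at $(\nu',\nu)$ vanishes unless $\nu'+W^\top\nu=0$, so it vanishes at all nonzero frequencies of norm below $q$. The product Fejér kernel $F$ of degree $q-1$ therefore satisfies $\int F(y-z)\,dP(y)=1$ for every $z$.

We use the standard bounds
$$0\le F\le q^d,\qquad F\ge cq^d\text{ on }B(0,1/(2q)),\qquad F(y)\le Cq^d\prod_i(1+q|y_i|)^{-2}.$$
The second shows that each cube of side $1/q$ has mass at most $Cq^{-d}$. By the third, the integral outside $B(z,J/q)$ is then at most $C/J$, which is at most $1/2$ for a suitable constant $J$. The first now gives $P(B(z,J/q))\ge q^{-d}/2$.

Take $q=\lceil4J/\epsilon\rceil$. Let $\sigma$ be a sine wave of period one and range $[0,1]$, which is $4$-Lipschitz, and set $\varphi_\epsilon(u)=\sigma(\epsilon Wu)$ coordinatewise. The derivative bounds follow. If $U$ has center $u_0$ and $a=\sigma(y)$, apply the mass bound at $(\epsilon u_0,y)$ and substitute $s=\epsilon u$. This proves (5).

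**Part (a).** Take $\pi(s)=\varphi_\eta(s/\eta)$ and apply (5).

**Part (b).** Put $h=\eta\epsilon^\rho$. Let $\tau$ act coordinatewise, equal $2hj$ on each interval $[2hj,2hj+h]$, and interpolate linearly in between. It is $2$-Lipschitz, and each grid cell of side $2h$ contains a cube of side $h$ on which it is constant. For a large constant $C_1$, define
$$\pi(s)=\operatorname{clip}_{\mathcal A}\Big(\varphi_\epsilon(\tau(s)/\eta)+C_1\epsilon\big(2\varphi_{\eta/\epsilon}(s/h)-\mathbf 1\big)\Big).$$

The first term has Lipschitz constant at most $C\epsilon/h\le C\eta^{-\rho}$. The second has size at most $C_1\epsilon$ and Lipschitz constant at most $C\epsilon(\eta/\epsilon)^{1-\rho}/h=C\eta^{-\rho}$. This proves both regularity claims.

Fix $(s_0,a)$. Choose a cube of side $\eta$ within $C\eta$ of $s_0$ and at distance at least $2\eta$ from the boundary of $\mathcal S$. By (5), the subset $E$ of this cube on which $|\varphi_\epsilon(s/\eta)-a|\le\epsilon$ has volume at least $c\eta^n\epsilon^m$.

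Consider any grid cell meeting $E$. On its constant subcube, the first term has a value $a'$ with $|a'-a|\le C_1\epsilon$, provided $C_1$ is large. Apply (5) to $\varphi_{\eta/\epsilon}$ with target $\frac12(\mathbf 1+(a-a')/(C_1\epsilon))\in\mathcal A$. It shows that $|\pi(s)-a|\le2C_1\eta$ on a fraction $c(\eta/\epsilon)^m$ of the subcube. Summing over these cells gives volume at least $c\operatorname{vol}(E)(\eta/\epsilon)^m\ge c\eta^d$. ∎

### B.2 Proof of Lemma 4

Given $z$, take a cube $U\subseteq\mathcal Z$ of side $J\eta$ containing it, with $J\ge2$. Let $P$ be the Taylor polynomial of $g$ of degree $k$ at $z$, so that $|g-P|\le C(J\eta)^\beta$ on $U$. Every point of $U$ is within $2\eta$ of a point of $X\cap U$. Markov's polynomial inequality gives $\sup_U|DP|\le C\sup_U|P|/(J\eta)$. Hence
$$\sup_U|P|\le\eta^\beta+C(J\eta)^\beta+(C/J)\sup_U|P|.$$
For a large constant $J$, this gives $\sup_U|P|\le C\eta^\beta$. Now use $g(z)=P(z)$ and, when $k\ge1$, $Dg(z)=DP(z)$. ∎

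### B.3 Proof of Proposition 2 and the Upper Bounds in Theorem 1

A union bound over a grid shows that, with the stated probability, the initial pairs of an $\eta$-spread policy are $C\eta$-dense. On this event, Lemma 4 bounds the errors of $\hat f,\hat r$ by $C\eta^\beta$, and those of their derivatives by $C\eta^{\beta-1}$.

Put $K=\eta^{-\rho}$ and $H(z)=(f(z),\pi(f(z)))$. Use hats for the fitted model, and start both trajectories at the same $z$.

**Values.** Since $\beta>1$, the models are Lipschitz. The states satisfy
$$|s_1-\hat s_1|\le C\eta^\beta,\qquad|s_{t+1}-\hat s_{t+1}|\le CK|s_t-\hat s_t|+C\eta^\beta.$$
All state errors up to time $T$ are therefore at most $C\eta^{\beta-(T-1)\rho}$.

If $\beta\ge1+T\rho$, use Lemma 3(a). The action errors are at most $C\eta^{\beta-T\rho}$. Otherwise use Lemma 3(b) with $\epsilon=\eta^{\kappa_Q}\in[\eta,1]$. Then $\eta\epsilon^\rho=\eta^{\beta-(T-1)\rho}$, so subdividing a segment into boundedly many pieces bounds the action errors by $C\epsilon$. In both cases, each reward is estimated to within $C\eta^{\kappa_Q}$.

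**Gradients.** Here $\beta>2$. By Lemma 3(a), the first derivatives of $H,\hat H$ are $O(K)$ and their second derivatives are $O(K^2)$. Since $K\ge1/\eta$,
$$\|H-\hat H\|_\infty\le CK\eta^\beta,\qquad\|DH-D\hat H\|_\infty\le C(K^2\eta^\beta+K\eta^{\beta-1})\le CK^2\eta^\beta.$$
It follows that $|z_t-\hat z_t|\le CK^t\eta^\beta$, and hence
$$|DH(z_t)-D\hat H(\hat z_t)|\le CK^{T+1}\eta^\beta\quad(t<T),$$
$$|Dr(z_t)-D\hat r(\hat z_t)|\le CK^T\eta^\beta\quad(t\le T).$$
In the formula $DQ=\sum_{t\le T}\gamma^tDr(z_t)DH(z_{t-1})\cdots DH(z_0)$, replace one factor at a time by its estimate. Each replacement costs at most $CK^{2T}\eta^\beta=C\eta^{\kappa_\nabla}$. This proves Proposition 2.

For Theorem 1, take $\eta=C(\log N/N)^{1/d}$ with $C$ large. When the exponent is zero, a constant policy and the zero estimate give bounded error. ∎

### B.4 Proof of Corollary 1

In (a) and (b), necessity follows from Theorem 1 with exponent zero. Sufficiency follows from Proposition 2 by fixing a small $\eta$ and letting $N$ grow.

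If $\pi$ is unknown in (a), replace it by the nearest-neighbor fit $\hat\pi$ to the initial pairs. The policy is fixed and continuous, so $\hat\pi\to\pi$ uniformly in probability. Equicontinuity of the class gives $\|Q^{\hat\pi}_{\hat M}-Q^\pi_{\hat M}\|_\infty\to0$, uniformly over $\hat M$.

For (c), choose $T$ with $1+(T-1)\rho\ge\beta$. By the last sentence of Lemma 2, Lemma 5(a) holds for the infinite-horizon critic with $\kappa_Q=0$. Appendices A.4 and A.5 apply unchanged, since all later states remain in $S_1$.

For (d), Lemmas 3(a) and 4 recover $(f,r)$ to any desired uniform accuracy for every $\beta>0$. By equicontinuity, the return of a fixed action sequence is uniformly continuous in $(f,r)$, uniformly over sequences and starting points. The optimal Q-function is the maximum of these returns. The same induction over $T$ steps applies to a fixed continuous policy. ∎

## C Proof of Theorem 2

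Let $\eta_1<\eta\le\eta_0$ and $z^*\in S_2\times A_0$. We construct two MDPs with equal rewards, whose kernels agree outside $B(z^*,\eta/4)$ and whose critics differ by at least $c$ at $z^*$.

Apply Lemma 2 with $h=\eta^{\beta_Q}$, which is at most $\eta^2$ because $T\ge2$. Define $e,G,\zeta$ as in Lemma 5, and put $\delta=|y-x|$. Then $\delta\le\eta^2$ and $|G(\delta)-G(0)|\ge c$.

**Matching moments.** Let $p=2k+4$ and $\ell=\eta^{3/2}$. Let $P_1,\dots,P_p$ be the Lagrange basis polynomials for the nodes $1,\dots,p$, and put $\alpha_j=P_j(\delta/\ell)-P_j(0)=O(\eta^{1/2})$.

Consider the signed measure with mass $1$ at $\delta$, mass $-1$ at $0$, and mass $-\alpha_j$ at each $j\ell$. It annihilates polynomials of degree below $p$. Its positive and negative parts have the same mass, which lies in $[1,2]$ for small $\eta$. Normalizing them gives random variables $U,U'\in[0,p\ell]$ with equal moments of all orders below $p$. Since $G$ is bounded,
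$$|\mathbb EG(U)-\mathbb EG(U')|\ge c.\tag{6}$$

**Blurring.** Let $\Omega\in\mathbb R^d$ be independent of $U,U'$, with a smooth rotation-invariant density supported in the Euclidean unit ball. For a small constant $\mu$, put
$$X(z)=U+\mu\langle\Omega,z-z^*\rangle,\qquad X'(z)=U'+\mu\langle\Omega,z-z^*\rangle.$$
For small $\eta$, both lie in $[-R,R]$, where $R=\mu(1+\sqrt d)$.

Let $\Phi(z,u)=\Pr(\mu\langle\Omega,z-z^*\rangle\le u)$. It is homogeneous of degree zero in $(z-z^*,u)$ and smooth away from $(z^*,0)$. Its derivatives of order $j$ are therefore $O(\eta^{-j})$ where $|z-z^*|\ge\eta/8$. The distribution functions of $X(z)$ and $X'(z)$ differ by
$$F(z,u)=\mathbb E\Phi(z,u-U)-\mathbb E\Phi(z,u-U').$$
By Taylor's theorem and the matching moments, the derivatives of $F$ of order $j$ in that region are $O(\ell^p\eta^{-p-j})=O(\eta^{p/2-j})$.

Multiply $F$ by a smooth cutoff at scale $\eta$ that equals zero on $B(z^*,\eta/8)$ and one outside $B(z^*,\eta/4)$. The product $\tilde F$ satisfies $\|\tilde F\|_{C^{k+1}}\le C\eta$ and vanishes for $|u|\ge R$.

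**Canceling the remainder.** For small $\eta$, the map $u\mapsto u+2R\tilde F(z,u)$ is an increasing diffeomorphism of $[-R,R]$. Let $W$ be uniform on this interval, and let $W'(z)$ be its preimage. Then
$$\Pr(W'(z)\le u)=\Pr(W\le u)+\tilde F(z,u).$$
By implicit differentiation, the derivatives of $W'$ of orders $1,\dots,k+1$ are $O(\eta)$, uniformly over $W$.

Let $Y$ be $X$ or $W$ according to a fair coin, and let $Y'$ be $X'$ or $W'$ in the same way. Their distribution functions differ by $(F-\tilde F)/2$, which vanishes outside $B(z^*,\eta/4)$. Use the reward $r$ and the random transition maps
$$f(z)+\zeta(s)Y(z)e\qquad\text{and}\qquad f(z)+\zeta(s)Y'(z)e.$$
For small $\mu$ and then small $\eta_0$, every realization has seminorm at most $L$ and lands in $S_1$. Both maps equal $f$ on $S_1\times\mathcal A$. At $z^*$ we have $X=U$, $X'=U'$ and $W'=W$. By (6), the critics there differ by $\frac\gamma2|\mathbb EG(U)-\mathbb EG(U')|\ge c$.

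**Choosing the hole.** If $2\eta_2>\eta_0$, use the pair of rewards from Appendix A.4. If $0<2\eta_2\le\eta_0$, take $\eta=2\eta_2$ and choose $z^*$ in the set $E$ of Appendix A.4. The ball $B(z^*,\eta/4)$ then misses $\mathcal M_\pi$. In both cases the data distributions coincide, which proves the second claim.

If $\eta_2=0$, every small $\eta>0$ is allowed. Given $N$, choose $\eta$ so small that all initial pairs miss the ball with probability at least $1/2$. Later pairs always miss it. The two data distributions are then within $1/2$ in total variation, so any estimator has error at least $c/2$ with probability at least $1/4$ in one of the two MDPs. This covers every deterministic policy. ∎
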